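# Distribution Regression with Many Independent Covariates: a Sharp Threshold for the Cost of Varying Coefficients in Duration Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the cost of letting the slopes of a duration model vary with time when the number of covariates satisfies $k\to\infty$ and $k=o(n)$. Covariates are independent, standardized and bounded, durations are continuous, and censoring is independent. The slopes have bounded Euclidean norm but need not be sparse. If $k/\sqrt n\to\infty$, there is no first-order cost: the slopes at a given duration can be estimated with the minimax squared error of the constant-slope model. For weak covariate effects, the minimax error is the larger one given by Greenwood's formula if $k/\sqrt n\to0$, and lies strictly between the two if $k\asymp\sqrt n$. When the model may fail on covariate values of probability $e^{-d}=o(k/n)$, the threshold becomes $k\min(k,d)\asymp n$. Finally, in the exact model with $\sqrt n\le k\le n^{3/4}$, the change in the slopes between two durations has minimax squared error of order $\{\log(ek/\sqrt n)/n\}^{1/2}$, against $k/n$ for separate fits.

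## 1. Introduction

Regression models for durations differ in whether the coefficient of a covariate may change during the spell. Proportional hazards and proportional odds models keep the slopes constant. Distribution regression (DR) gives each duration its own slopes; see Foresi and Peracchi (1995) and Chernozhukov et al. (2013). Delgado, García-Suaza and Sant'Anna (2022), henceforth DGS, extend DR to random censoring. Their estimator, KMDR, is a Kaplan–Meier weighted binary regression run separately at each duration. Their theory fixes the number of covariates $k$.

The added flexibility appears to have a price. A constant-slope model learns from the timing of every exit, whereas a binary regression records only whether a spell has ended by time $t$. Without censoring and with weak covariate effects, the complementary log-log (cloglog) regression at the first decile has ten times the variance of Cox's estimator.

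In this article we show that this price depends on $k$. For independent bounded covariates, independent censoring and weak effects, it is unavoidable when $k\ll\sqrt n$. When $\sqrt n\ll k\ll n$ it disappears, and it does so for all slopes of bounded norm. The reason is that conditional distribution functions must increase at every covariate value. This bounds the $\ell_1$ norm of the *change* in the slopes, uniformly in $k$, although the slopes themselves may be dense. Beyond $\sqrt n$ covariates, changes are much easier to estimate than levels, and every exit becomes informative about the slopes at $t$. We give an estimator, matching lower bounds with exact constants, and the exact order of the threshold when the model may fail at rare covariate values.

The closest efficiency results keep $k$ fixed. Martinussen and Scheike (2023) derive the efficient logistic regression at one duration, and Overgaard (2024) compares Kaplan–Meier weighting schemes. Chen et al. (2017) pool quantile regressions across levels. With growing dimension, He and Shao (2000) expand single M-estimators, and Belloni et al. (2018) treat DR one threshold at a time under sparsity. In quantile regression, Bondell et al. (2010) impose non-crossing on a cube and find an unchanged limit distribution for fixed $k$. Szendrei et al. (2024) relate that constraint to the fused lasso. To our knowledge, its effect on minimax risk in growing dimension has not been determined.

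Several of our devices are borrowed. Thresholding over $\ell_1$ balls and its rate are due to Donoho and Johnstone (1994). Combining a dense common part with $\ell_1$-bounded contrasts is familiar from transfer learning (Li et al., 2022), where the bound is assumed. The blocking argument behind Lemma 2.1 follows Montgomery-Smith (1990).

Section 2 presents the model and Section 3 the estimator. Section 4 gives the minimax results. Section 5 applies them to KMDR and to changes in the slopes, under the weaker independence conditions used by DGS. Proofs are in the Appendix.

## 2. Distribution Regression with Many Covariates

Let $T>0$ be a duration, $C\in(0,\infty]$ a censoring time and $X\in\mathbb R^k$. We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=1\{T\le C\}$. Write $\mathbf X=(1,X')'$, and let $\|\cdot\|$ be the Euclidean norm.

**Assumption 2.1.** $k\to\infty$ and $k=o(n)$. The coordinates of $X$ are independent, with mean zero, variance one and $|X_j|\le M$.

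**Assumption 2.2.** The known link $\Lambda$ is a distribution function whose density $\lambda$ is positive and has a bounded continuous derivative. With $S=1-\Lambda$, $h=\lambda/S$ and $r=h'/h$, we have $r>0$ and $I_\Lambda=\int r^2\lambda<\infty$.

The logit, probit and cloglog links qualify, with $I_\Lambda=1/3$, $1$ and $1$. For the cloglog link, $r\equiv1$.

**Assumption 2.3.** Let $d=d_n\in(0,\infty]$ satisfy $e^{-d}=o(k/n)$. There is a set $\mathcal X$ with $P(X\notin\mathcal X)\le e^{-d}$ such that
$$P(T\le s\mid X=x)=\Lambda\big(\alpha(s)+x'\beta(s)\big),\qquad s>0,\ x\in\mathcal X .$$
Here $\alpha$ is a continuous increasing bijection from $(0,\infty)$ to $\mathbb R$, and $\sup_s\|\beta(s)\|\le B$.

The exact DR specification of DGS is the case $d=\infty$. Off $\mathcal X$, the law of $T$ is arbitrary. We write $\theta=(\alpha,\beta')'$ and $U(s)=\mathbf X'\theta(s)$.

**Assumption 2.4.** $C$ is independent of $(T,X)$, and $G(s)=P(C>s)$ is continuous and positive on $[0,\infty)$.

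We fix $M,B,\Lambda,\alpha,G$ and let $\mathcal P_n$ be the set of laws satisfying these assumptions. The following consequence of monotonicity drives the results.

**Lemma 2.1.** *Under Assumptions 2.1–2.3, there is $K$ depending only on $M$ such that, for large $n$ and all $s,t$, one can write $\beta(s)-\beta(t)=b_1+b_2$ with*
$$\|b_1\|_1\le K|\alpha(s)-\alpha(t)|,\qquad \|b_2\|\le Kd^{-1/2}|\alpha(s)-\alpha(t)| .$$

The relevant measure of dimension will be
$$\kappa_n=k\min(k,d)/n,$$
which is $k^2/n$ in the exact model.

## 3. The Pooled Kaplan–Meier Distribution Regression

Fix the duration of interest $t$. Let $\hat G$ be the left-continuous Kaplan–Meier estimator of $G$, and let $\mathbb E_n$ denote a sample average. Put $D(s)=\delta1\{Y\le s\}/G(Y)$. A hat on such a quantity means that $\hat G$ replaces $G$. The *separate fit* $\hat\theta(s)$ solves
$$\mathbb E_n\big[\mathbf X\{\hat D(s)-\hat w\,\Lambda(\mathbf X'\vartheta)\}\big]=0 \tag{3.1}$$
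in $\vartheta$, and is set to zero if there is no unique root. Unless stated otherwise $w=\hat w=1$, which is the outcome weighting of Scheike et al. (2008). With $w=\delta/G(Y)$ and the logit link, (3.1) defines KMDR.

For a grid $t_0<\dots<t_m$ and $u=(u_0,\dots,u_m)$, define the residuals
$$e_l(u)=D(t_l)-D(t_{l-1})-\frac{1\{Y>t_{l-1}\}}{G(t_{l-1})}\Big(1-\frac{S(u_l)}{S(u_{l-1})}\Big).$$
Given $t_0>0$ and a smooth compactly supported function $a$ approximating $r$, put
$$R(u)=\sum_{l=1}^m G(t_{l-1})\,a(u_{l-1})\,e_l(u).$$
This approximates the score for shifting the index by the same amount at all durations. Let $\eta_\tau(z)=\operatorname{sign}(z)(|z|-\tau)_+$, applied coordinatewise, and let $\tau_n=k^{1/3}n^{-2/3}$.

**Algorithm 3.1.**

*Step 1.* Compute the separate fits at $t,t_0,\dots,t_m$.

*Step 2.* Threshold the changes in the slopes. Let $\bar\theta_l$ have intercept $\hat\alpha(t_l)$ and slopes $\hat\beta(t)+\eta_{\tau_n}\big(\hat\beta(t_l)-\hat\beta(t)\big)$. Put $\bar u=(\mathbf X'\bar\theta_l)_{l=0}^m$.

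*Step 3.* Correct their common level:
$$\tilde\beta=\hat\beta(t)+\mathbb E_n[X\hat R(\bar u)]\big/\hat\Gamma,\qquad \hat\Gamma=-\mathbb E_n\sum_{l=0}^m\partial_l\hat R(\bar u).$$

The algorithm does not use $\alpha$, $G$ or $d$. The first two determine only how wide and fine the grid must be.

## 4. Asymptotic Theory

For an estimator $\check\beta$ of $\beta(t)$, consider the normalized loss
$$L_n(\check\beta)=\frac nk\,\|\check\beta-\beta(t)\|^2 .$$
Define
$$J(P)=E\big[1\{X\in\mathcal X\}\,\delta\,r(U(T))^2\big].$$
Up to $o(1)$, this is $I_\Lambda$ without censoring, and $P(\delta=1)$ for the cloglog link.

**Theorem 4.1.** *Let Assumptions 2.1–2.4 hold.*

*(a) Suppose $\kappa_n\to\infty$. For every $\varepsilon>0$, the grid and $a$ can be chosen, independently of $n$ and of $P\in\mathcal P_n$, so that*
$$\sup_{P\in\mathcal P_n}P\big(|J(P)L_n(\tilde\beta)-1|>\varepsilon\big)\to0 .$$

*(b) Take any $P_n\in\mathcal P_n$, and let $P_{n,v}$ be obtained by adding the constant vector $v$ to $\beta(\cdot)$. For every $A>0$ and all estimators $\check\beta$,*
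$$\liminf_n\ \Big(J(P_n)+\frac{\pi^2}{A^2}\Big)\sup_{\|v\|_\infty\le A/\sqrt n}E_{P_{n,v}}\min\{L_n(\check\beta),4A^2\}\ \ge1 .$$

In (b), the estimator may know $\alpha$, $G$ and the whole function $\beta(\cdot)-\beta(t)$. In particular, it may know that the slopes are constant. Part (a) shows that this knowledge has no first-order value once $\kappa_n\to\infty$. With the cloglog link, the optimal squared error is $k$ divided by the expected number of uncensored spells, at every fixed $t$. The proof shows that Step 2 leaves the same leading error at all grid points, and that Step 3 removes it.

To show that the threshold is sharp, we consider weak effects. Take $\epsilon_n\to0$ with $n\epsilon_n^2/k\to\infty$, and let $\mathcal W_n$ consist of the laws in $\mathcal P_n$ with $\sup_s\|\beta(s)\|\le\epsilon_n$. Define the lower minimax constant
$$\mathcal R^-=\lim_{A\to\infty}\liminf_n\ \inf_{\check\beta}\sup_{P\in\mathcal W_n}E\min\{L_n(\check\beta),A\},$$
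and define $\mathcal R^+$ in the same way with $\limsup_n$. With $F_0=\Lambda\circ\alpha$, put
$$J_0=\int r(\alpha)^2G\,dF_0,\qquad \sigma^2=\{1-F_0(t)\}^2\int_0^t\frac{dF_0}{G(1-F_0)^2},\qquad J_t=\frac{\lambda(\alpha(t))^2}{\sigma^2}.$$
Here $\sigma^2$ is Greenwood's variance for the Kaplan–Meier estimator at $t$.

**Theorem 4.2.** *Under Assumptions 2.1–2.4, $J_t<J_0$, and the following hold.*

*(a) If $\kappa_n\to0$, then $\mathcal R^-=\mathcal R^+=1/J_t$.*

*(b) If $\kappa_n\to\infty$, then $\mathcal R^-=\mathcal R^+=1/J_0$.*

*(c) If $\kappa_n$ is bounded away from zero and infinity, then $1/J_0<\mathcal R^-\le\mathcal R^+<1/J_t$.*

Thus the condition $\kappa_n\to\infty$ in Theorem 4.1(a) cannot be weakened for any estimator. The theorem also shows how far the specification must be trusted at rare covariate values: the full gain requires $d\gg n/k$. If $k\asymp n/\sqrt{\log n}$, for example, the model may fail on a set of probability $1/n$.

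**Remark 4.1.** We do not determine the constant in case (c). The results concern the whole slope vector, and make no claim about confidence intervals for one coefficient. Assumption 2.1 excludes mutually exclusive dummies, such as state effects.

## 5. Applications

### 5.1. Improving on Separate Fits

DGS use the conditions of Stute (1993): $T$ is independent of $C$, and $\delta$ is independent of $X$ given $T$. By *Stute's conditions* we mean these two in place of the independence in Assumption 2.4, with $G$ still continuous and positive. In this section, $\hat\theta$ may be either of the following:

- the solution of (3.1) with $w=1$;
- KMDR, provided that the link is logit and $G$ is constant after some finite time.

Let $V(s)=E\big[\{D(s)-w\Lambda(U(s))\}^2\big]\big/\{E\lambda(U(s))\}^2$.

**Corollary 5.1.** *Let Assumptions 2.1–2.3 and Stute's conditions hold.*

*(a) $L_n(\hat\beta(t))=V(t)+o_p(1)$.*

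*(b) If $\kappa_n\to\infty$, then for any fixed $s$ the estimator $\hat\beta(s)+\eta_{\tau_n}\big(\hat\beta(t)-\hat\beta(s)\big)$ of $\beta(t)$ has loss $V(s)+o_p(1)$.*

*(c) Suppose there is no censoring, and restrict the infimum in $\mathcal R^-$ to functions of $(1\{T_i\le t\},X_i)_{i\le n}$. Then $\mathcal R^-\ge1/J_t$, whatever $\kappa_n$ is.*

By (b), every duration can inherit the accuracy of any other under Stute's conditions alone. We do not determine the minimax constant in that larger model.

Without censoring, logit KMDR has loss $1/E\lambda(U(t))+o_p(1)$, and $1/E\lambda(U(t))\ge4$. The optimal constant is $3$ when $\kappa_n\to\infty$. Part (c) covers uncensored KMDR with any admissible link. Table 1 gives the constants.

**Table 1.** Minimax constants for weak effects without censoring, with $p=F_0(t)$.

| Link | $\kappa_n\to\infty$, any $p$ | $\kappa_n\to0$, $p=0.1$ | $\kappa_n\to0$, $p=0.5$ | $\kappa_n\to0$, $p=0.9$ |
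|---|---|---|---|---|
| logit | 3 | 11.1 | 4 | 11.1 |
| probit | 1 | 2.92 | 1.57 | 2.92 |
| cloglog | 1 | 10.0 | 2.08 | 1.70 |

### 5.2. Changes in the Slopes

A main purpose of DR is to learn how effects change during a spell. Here the improvement is in the rate. Fix $s\ne t$, and put
$$\Delta=\beta(s)-\beta(t),\qquad\hat\Delta=\hat\beta(s)-\hat\beta(t),\qquad\psi_n=\{\log(ek/\sqrt n)/n\}^{1/2}.$$

**Theorem 5.1.** *Let Assumptions 2.1–2.3 and Stute's conditions hold, with $d=\infty$ and $\sqrt n\le k\le n^{3/4}$. There are constants $c,K>0$ such that:*

*(a) $\|\hat\Delta-\Delta\|^2\ge ck/n$ with probability tending to one, uniformly over the model;*

*(b) $\|\eta_{K\psi_n}(\hat\Delta)-\Delta\|^2=O_p(\psi_n)$, uniformly over the model;*

*(c) for large $n$, every estimator $\check\Delta$ satisfies $\sup_{P\in\mathcal P_n}P(\|\check\Delta-\Delta\|^2\ge c\psi_n)\ge1/2$.*

## Appendix: Proofs

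Constants $c,K>0$ may change from line to line and do not depend on $n$ or $P$. All $O_p$ and $o_p$ terms are uniform in $P$. Put
$$\rho_n=k/n+n^{-1/2}+e^{-d/2}=o\big(\sqrt{k/n}\big).$$
We use the following published results.

- **(F1)** For iid vectors in $\mathbb R^p$, $p\le n$, with bounded sub-Gaussian norm, the sample second-moment matrix has error $O_p(\sqrt{p/n})$ in operator norm (Vershynin, 2012, Remark 5.40).
- **(F2)** If $T$ and $C$ are independent and $P(T>s)\ge c$, then $\sup_{[0,s]}|\hat G-G|=O_p(n^{-1/2})$ (Bitouzé et al., 1999). This applies at every fixed $s$, because $EU(s)^2\le K$.
- **(F3)** Consider a scalar parameter with a continuously differentiable likelihood and mean-zero score. Under the prior density $\ell^{-1}\cos^2(\pi v/2\ell)$ on $[-\ell,\ell]$, the quadratic Bayes risk is at least $1/(\bar I+\pi^2/\ell^2)$, where $\bar I$ is the prior mean of the sample's Fisher information (van Trees; see Gill and Levit, 1995).
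- **(F4)** For $1\le q\le k/4$, there are at least $\exp\{cq\log(k/q)\}$ vectors in $\{0,1\}^k$ with $q$ ones and pairwise Hamming distances at least $q/2$ (Massart, 2007, Lemma 4.10).

### A.1. Proof of Lemma 2.1

Any $\xi=X'b$ satisfies $E\xi^4\le(M^2+3)\|b\|^4$. Hölder's inequality gives $E\xi^-=\frac12E|\xi|\ge c\|b\|$. By the Paley–Zygmund inequality, there is $c_0=c_0(M)\in(0,1)$ with
$$P(X'b\le-c_0\|b\|)\ge c_0\quad\text{for all }b.\tag{A.1}$$

Let $s>t$ and $b=\beta(s)-\beta(t)$. Let $q\le k$ be the largest integer with $c_0^q>e^{-d}$. Since $d\to\infty$, either $q=k$ or $q\ge cd$. Sort the coordinates of $b$ by decreasing modulus and deal them cyclically into $q$ blocks, with Euclidean norms $\sigma_1,\dots,\sigma_q$.

By (A.1) and independence, $P(X'b\le-c_0\sum_i\sigma_i)\ge c_0^q>e^{-d}$. This event therefore meets $\mathcal X$, where $\alpha(s)-\alpha(t)+x'b\ge0$. Hence $\sum_i\sigma_i\le\{\alpha(s)-\alpha(t)\}/c_0$.

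Let $b_1$ keep the $q$ largest coordinates, and put $b_2=b-b_1$. Then $\|b_1\|_1\le\sum_i\sigma_i$. Each entry dealt in one round is at least as large in modulus as every entry of the next round. So $\sigma_i^2\ge\|b_2\|^2/q$ for each $i$, and $\sqrt q\|b_2\|\le\sum_i\sigma_i$. If $q=k$, then $b_2=0$. ∎

### A.2. Expansions

Call $Z=\mathbb E_n[\mathbf X\xi]$ a *linear term* if $\xi$ is a function of one observation with $|\xi|\le K$ and $E[\xi\mid X]=0$. By Hoeffding's inequality, each coordinate of $\sqrt nZ$ is sub-Gaussian.

The vector $\mathbf X$ is sub-Gaussian and $E\mathbf X\mathbf X'=I$. Write $\|f\|_n^2=\mathbb E_nf^2$. By (F1), with probability tending to one,
$$\|\mathbb E_n[\mathbf Xf]\|\le2\|f\|_n,\qquad\|\mathbf X'b\|_n\le2\|b\|\quad\text{for all }f\in\mathbb R^n,\ b\in\mathbb R^{k+1}.\tag{A.2}$$

**Lemma A.1.** *Let $Z=\mathbb E_n[\mathbf X\xi]$ be a linear term and $f$ a bounded function of one observation. Then*
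$$\tfrac nk\|Z\|^2=E\xi^2+o_p(1),\qquad\|(\mathbf X'Z)^2\|_n=O_p(k/n),\qquad\mathbb E_n[f\mathbf X\mathbf X']Z=(Ef)Z+O_p(\rho_n).$$

*Proof.* Expand $n\|Z\|^2$ as a double sum. Since $\operatorname{Var}\|\mathbf X\|^2=O(k)$, the diagonal has mean $kE\xi^2+O(\sqrt k)$. Its variance is $O(k^2/n)$. The off-diagonal part has mean zero and variance at most $KE(\mathbf X_1'\mathbf X_2)^2=O(k)$. This proves the first claim.

The contribution of observation $i$ to $\mathbf X_i'Z$ is $O(k/n)$. Given $\mathbf X_i$, the rest is sub-Gaussian with scale $O(\sqrt{k/n})$. Hence $E(\mathbf X_i'Z)^4\le K(k/n)^2$, which gives the second claim.

Let $Q=E[f(\mathbf X\mathbf X'-I)]$. Each of the families $\{X_j\}$, $\{X_jX_l\}_{j<l}$ and $\{X_j^2-1\}$ is orthogonal in $L^2$, with bounded norms. By Bessel's inequality, $Q$ has bounded Frobenius norm, so $E\|QZ\|^2\le K/n$. Applying (F1) to $\sqrt{f^\pm}\,\mathbf X$ gives $\|(\mathbb E_n-E)[f\mathbf X\mathbf X']Z\|=O_p(k/n)$. ∎

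**Lemma A.2.** *Let $H(u)$ be a function of one observation and of a vector $u$ of fixed length, bounded together with its first two $u$-derivatives. Put $U=(U(t_l))_l$. Suppose $E[H(U)\mid X]=0$ on $\mathcal X$, and $\sup_{i,u}|\hat H_i(u)-H_i(u)|=O_p(\rho_n)$. If $\vartheta_l=\theta(t_l)+Z_l+b_l$, with linear terms $Z_l$ and arbitrary random $b_l$, then*
$$\mathbb E_n\big[\mathbf X\hat H((\mathbf X'\vartheta_l)_l)\big]=\mathbb E_n\big[\mathbf XH(U)1\{X\in\mathcal X\}\big]+\sum_lE[\partial_lH(U)]Z_l+O_p\big(\rho_n+\max_l\|b_l\|\big).$$

*Proof.* By Taylor's theorem, $\hat H((\mathbf X'\vartheta_l)_l)$ differs from $H(U)1\{X\in\mathcal X\}+\sum_l\partial_lH(U)\mathbf X'Z_l$ by at most
$$O_p(\rho_n)+K1\{X\notin\mathcal X\}+K\sum_l\{(\mathbf X'Z_l)^2+|\mathbf X'b_l|\}.$$
Apply (A.2) and Lemma A.1. ∎

**Lemma A.3.** *Under Assumptions 2.1–2.3 and Stute's conditions, either fit of Section 5.1 satisfies $\hat\theta(s)=\theta(s)+Z_s+O_p(\rho_n)$ for fixed $s$, where*
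$$Z_s=\mathbb E_n[\mathbf X\xi_s],\qquad\xi_s=\gamma_s^{-1}\{D(s)-w\Lambda(U(s))\}1\{X\in\mathcal X\},\qquad\gamma_s=E\lambda(U(s)).$$

*Proof.* We have $E[\delta\mid T,X]=G(T)$. Hence $E[w\mid T,X]=1$ and $E[D(s)\mid T,X]=1\{T\le s\}$. Both $w$ and $D(s)$ are bounded, and $\gamma_s\ge c$. Let $\Psi(\vartheta)$ be the left side of (3.1), and put $\vartheta_0=\theta(s)+Z_s$. By (F2) and Lemma A.2, $\Psi(\vartheta_0)=O_p(\rho_n)$.

We now use a small-ball argument, as in Mendelson (2015). By Paley–Zygmund, $P(w\ge1/2,\ |\mathbf X'b|\ge\|b\|/2)\ge2c_1$ for some $c_1>0$ and all $b$. These events form a class of Vapnik–Chervonenkis dimension $O(k)=o(n)$. With probability tending to one, their sample frequencies all exceed $c_1$.

By (A.2) and Markov's inequality, a large $K$ makes the frequency of $|\mathbf X'\vartheta_0|+|\mathbf X'b|>K$ smaller than $c_1/2$ for all $\|b\|\le1$. Since $\Lambda$ increases and $\inf_{[-K,K]}\lambda>0$,
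$$b'\{\Psi(\vartheta_0)-\Psi(\vartheta_0+b)\}\ge c\|b\|^2\quad\text{for all }\|b\|\le1.$$
On the same event, $\Psi$ is the gradient of a strictly concave function. It therefore has a unique root, within $2\|\Psi(\vartheta_0)\|/c$ of $\vartheta_0$. ∎

**Lemma A.4.** *If also $\kappa_n\to\infty$, then for fixed $s,t$,*
$$\eta_{\tau_n}\big(\hat\beta(s)-\hat\beta(t)\big)=\beta(s)-\beta(t)+o_p\big(\sqrt{k/n}\big).$$

*Proof.* Let $z$ be the slope part of $Z_s-Z_t$, and let $z^>$ keep its coordinates of modulus above $\tau$. The map $\eta_\tau$ is 1-Lipschitz. For scalars $x$ and $|y|\le\tau$, we have $|\eta_\tau(x+y)-x|\le\min(|x|,2\tau)$. With $b_1,b_2$ from Lemma 2.1, the norm of the error is therefore at most
$$(2\tau\|b_1\|_1)^{1/2}+2\|b_2\|+\|z^>\|+O_p(\rho_n).\tag{A.3}$$
Fourth moments give $E\|z^>\|^2\le Kk/(n\tau)^2$. At $\tau=\tau_n$, both this bound and $\tau$ are $O\{(k/n)(n/k^2)^{1/3}\}=o(k/n)$. Finally, $\|b_2\|^2\le K/d=o(k/n)$. ∎

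### A.3. Proof of Theorem 4.1

*(a)* Write $U_l=U(t_l)$ and $F=P(T\le\cdot\mid X)$. Given $X\in\mathcal X$, the variable $e_l(U)$ has mean zero and vanishes unless $Y>t_{l-1}$. On that event, the earlier residuals are functions of $X$. So the residuals are conditionally uncorrelated, and direct calculation gives
$$E[e_l(U)^2\mid X]=\int_{t_{l-1}}^{t_l}\frac{dF}{G}-\frac{\{\Lambda(U_l)-\Lambda(U_{l-1})\}^2}{G(t_{l-1})S(U_{l-1})}.\tag{A.4}$$

Fix the grid and $a$. Since $a$ has compact support, Lemma A.2 applies to $R$. The intercept coordinate of a linear term is $O_p(n^{-1/2})$. Lemmas A.3 and A.4 therefore give
$$\bar\theta_l=\theta(t_l)+Z_t+o_p\big(\sqrt{k/n}\big),$$
with the same $Z_t$ for all $l$. Put $\xi=R(U)1\{X\in\mathcal X\}$ and $\Gamma=-E\sum_l\partial_lR(U)$. Then
$$\mathbb E_n[\mathbf X\hat R(\bar u)]=\mathbb E_n[\mathbf X\xi]-\Gamma Z_t+o_p\big(\sqrt{k/n}\big).$$
Also $\hat\Gamma=\Gamma+o_p(1)$, by (A.2), (F2) and the law of large numbers. Provided $\Gamma\ge c$, the term $Z_t$ cancels in Step 3, and Lemma A.1 yields
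$$L_n(\tilde\beta)=E\xi^2/\Gamma^2+o_p(1).\tag{A.5}$$

It remains to bring $E\xi^2$ and $\Gamma$ close to $J(P)$. Suppose $\omega=\max_lG(t_{l-1})/G(t_l)-1\le1$, and put $\Omega=\omega+\sum_l(U_l-U_{l-1})^2$. The next $O(\cdot)$ constants depend on $a$ but not on the grid. By (A.4), on $\mathcal X$,
$$E[\xi^2\mid X]=\int_{t_0}^{t_m}a(U(s))^2G(s)\,dF(s)+O(\Omega).$$

In $\Gamma$, the terms containing $a'$ have conditional mean zero on $\mathcal X$. The remaining contribution of cell $l$ is
$$G(t_{l-1})a(U_{l-1})\{\lambda(U_l)-S(U_l)h(U_{l-1})\}=G(t_{l-1})\int_{U_{l-1}}^{U_l}\big\{a(U_{l-1})\lambda'(u)+(ah)(U_{l-1})\lambda(u)\big\}\,du .$$
Both $a$ and $ah$ are Lipschitz, and $\lambda'+h\lambda=r\lambda$. These contributions therefore sum to $\int_{t_0}^{t_m}(ar)(U(s))G(s)\,dF(s)+O(\Omega)$.

By Lemma 2.1, $E\Omega\le\omega+K\sum_l\{\alpha(t_l)-\alpha(t_{l-1})\}^2$. This is uniformly small on fine grids with given endpoints. Since $\|\beta(s)\|\le B$, Chebyshev's inequality makes $P(X\in\mathcal X,\,T\notin(t_0,t_m])$ uniformly small for extreme endpoints. Given $X\in\mathcal X$, the variable $U(T)$ has law $\Lambda$. The last two facts and $G>0$ also give $c\le J(P)\le I_\Lambda$.

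Choose first $a$ close to $r$ in $L^2(\Lambda)$, then the endpoints, and then the mesh. For large $n$, both $E\xi^2$ and $\Gamma$ are uniformly as close to $J(P)$ as desired. Now (A.5) proves (a).

*(b)* We first record a general bound. Consider a family indexed by $\|v\|_\infty\le A/\sqrt n$, in which $\beta(t)$ is a known vector plus $v$. Suppose the law of the data given $X=x$ depends on $v$ only through $y=x'v$, with Fisher information $i(x,y)\le K$. Then
$$\sup_vE\min\{L_n,4A^2\}\ge\Big\{\sup_vE\,i(X,X'v)+\pi^2/A^2+o(1)\Big\}^{-1}.\tag{A.6}$$

To prove this, project the estimator of $v$ onto the cube. Its loss is then at most $\min\{L_n,4A^2\}$. Give the coordinates independent priors as in (F3), and apply (F3) to each coordinate given the others. Average, using the convexity of $1/x$. The sum of the $k$ informations per observation is $E[\|X\|^2i]=kE\,i+O(\sqrt k)$, which gives (A.6).

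Under independent censoring, the score is the martingale integral of the derivative of the log hazard. The information is thus the mean of $\delta$ times the square of that derivative at $T$; see Efron and Johnstone (1990). For $P_{n,v}$ it vanishes off $\mathcal X$, where the law is left unchanged. On $\mathcal X$,
$$i(x,y)=\int G(s)\,(r^2\lambda)(U(s)+y)\,dU(s)\le I_\Lambda .$$
Translation is continuous in $L^1$, so $i(x,y)-i(x,0)\to0$ as $y\to0$, uniformly in $x$. Since $E(X'v)^2\le A^2k/n$, we obtain $E\,i(X,X'v)=J(P_n)+o(1)$. Apply (A.6). ∎

### A.4. Proof of Theorem 4.2

On $\mathcal W_n$, $U(s)\to\alpha(s)$ in probability for each $s$. By monotonicity, $T-\alpha^{-1}(U(T))\to0$ in probability, so $J(P)\to J_0$ uniformly. Theorem 4.1, with $\beta\equiv0$ as the centre in its part (b), proves (b).

*Lower bounds in (a) and (c).* Measure time by $u=\alpha(s)$, regard $G$ as a function of $u$, and put $u_*=\alpha(t)$. Since $h(u_*)=\int_{-\infty}^{u_*}rh$, the Cauchy–Schwarz inequality gives
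$$J_t=h(u_*)^2\Big/\int_{-\infty}^{u_*}\frac{\lambda}{GS^2}\ \le\int_{-\infty}^{u_*}r^2G\lambda<J_0 .$$

Let $g$ be nonconstant, Lipschitz, piecewise continuously differentiable and constant near each of $\pm\infty$, with $g(u_*)=1$. Define
$$I(g)=\int(rg+g')^2G\lambda=\int\{(hg)'\}^2\,\frac{GS^2}{\lambda}.$$
Put $y_0=1/(4\|g'\|_\infty)$. Choose a smooth $\phi$ with $\phi(y)=y$ for $|y|\le y_0$, $|\phi|\le2y_0$ and $|\phi'|\le1$. For every $x$,
$$u\mapsto\Lambda\big(u+g(u)\phi(x'v)\big)$$
is a distribution function. It has the DR form, with slopes $g(u)v$, on $\mathcal X=\{|x'v|\le y_0\}$.

Suppose $\|v\|_\infty\le A/\sqrt n$ and
$$8MA\|g'\|_\infty\sqrt{\kappa_n}\le1.\tag{A.7}$$
If $k\le d$, then $|X'v|\le MA\sqrt{\kappa_n}\le y_0$ always. If $d<k$, Hoeffding's inequality gives
$$P(X\notin\mathcal X)\le2\exp\{-ny_0^2/(2M^2A^2k)\}\le2e^{-2d}\le e^{-d}.$$
In both cases, the law belongs to $\mathcal W_n$ for large $n$.

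At $z=\phi(y)$, the $z$-derivative of the log hazard is $r(u+gz)g+g'/(1+g'z)$. The conditional information is therefore bounded. It tends to $I(g)$ as $y\to0$, by dominated convergence on a compact interval and by $L^1$ continuity of translation outside it. Whenever (A.7) holds for large $n$, (A.6) gives
$$\mathcal R^-\ge\{I(g)+\pi^2/A^2\}^{-1}.\tag{A.8}$$

For large $N$, take $g=0$ below $-N$, take $(hg)'$ proportional to $\lambda/(GS^2)$ on $[-N,u_*]$, take $hg$ constant on $[u_*,N]$, and take $g$ constant above $N$. As $h$ increases,
$$I(g)\le h(u_*)^2\Big/\int_{-N}^{u_*}\frac\lambda{GS^2}+\int_N^\infty r^2\lambda\ \longrightarrow\ J_t\qquad(N\to\infty).$$
If $\kappa_n\to0$, every $A$ is eventually admissible, so $\mathcal R^-\ge1/J_t$.

If $\kappa_n$ is bounded, fix $g$ with $I(g)<J_0$, and use $g_\varepsilon=1-\varepsilon+\varepsilon g$. Convexity gives $I(g_\varepsilon)\le J_0-c\varepsilon$, and (A.7) permits $A=c'/\varepsilon$. By (A.8), $\mathcal R^-\ge(J_0-c\varepsilon+K\varepsilon^2)^{-1}>1/J_0$ for small $\varepsilon$.

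*Upper bound in (a).* Return to the original time scale. Take a grid $0=t_0<\dots<t_m=t$, with the convention $S(u_0)=1$. Put $s_l=1-F_0(t_l)$ and
$$H(u)=\sum_{l=1}^m\frac{s_m}{s_ls_{l-1}}\,S(u_{l-1})\,e_l(u).$$
Lemma A.2 applies to $H$. When $\beta\equiv0$ in the exact model, the mean telescopes:
$$EH(u)=s_m\sum_l\Big\{\frac{S(u_l)}{s_l}-\frac{S(u_{l-1})}{s_{l-1}}\Big\}=S(u_m)-s_m.$$
Uniformly on $\mathcal W_n$, therefore, $E\,\partial_lH(U)\to0$ for $l<m$, and $E\,\partial_mH(U)\to-\lambda(u_*)$. Define
$$\beta^\circ=\hat\beta(t)+\mathbb E_n\big[X\hat H((\mathbf X'\hat\theta(t_l))_l)\big]\big/\lambda(u_*),$$
which is an admissible choice in $\mathcal R^+$ because $\alpha$ is fixed on $\mathcal W_n$. By Lemmas A.2 and A.3, its error is $\mathbb E_n[X\xi^\circ]+o_p(\sqrt{k/n})$, where $\xi^\circ=H(U)1\{X\in\mathcal X\}/\lambda(u_*)$. By (A.4),
$$E(\xi^\circ)^2\le\frac{s_m^2}{\lambda(u_*)^2}\sum_l\frac1{s_l^2}\int_{t_{l-1}}^{t_l}\frac{dF_0}G+o(1).$$
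The leading term tends to $1/J_t$ as the grid is refined. Thus $\mathcal R^+\le1/J_t$ for every sequence $\kappa_n$.

*Upper bound in (c).* Fix $s>t$ and consider, coordinatewise,
$$\check\beta=\beta^\circ+\varepsilon n^{-1/2}\tanh\{\sqrt n(\hat\beta(s)-\beta^\circ)\}.$$
Put $b=\sqrt n\{\beta(s)-\beta(t)\}$. Up to a vector of norm $o_p(\sqrt k)$, the coordinates of $\sqrt n\{\check\beta-\beta(t)\}$ are
$$\zeta_j+\varepsilon\tanh(b_j+\nu_j),\qquad(\zeta_j,\nu_j)=\sqrt n\,\mathbb E_n[X_j(\xi^\circ,\ \xi_s-\xi^\circ)].$$
The summands are bounded. Hence $(\zeta_j,\nu_j)$ converges in law, uniformly in $j$ and $P$, to a centred Gaussian pair $(\zeta,\nu)$ whose covariance is computed at $\beta\equiv0$. There,
$$E[e_l(U)D(s)]=\int_{t_{l-1}}^{t_l}\frac{dF_0}G-\frac{s_{l-1}-s_l}{G(t_{l-1})}\Big(1-\frac{1-F_0(s)}{s_{l-1}}\Big).$$
Multiply by $s_m/s_l$ and sum. As the grid is refined, the sum tends to $\sigma^2\{1-F_0(s)\}/\{1-F_0(t)\}$. Also $\operatorname{Var}\zeta\to1/J_t$ by (A.4). Consequently
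$$\operatorname{Cov}(\zeta,\nu)\to J_t^{-1}\{h(\alpha(t))/h(\alpha(s))-1\}<0,$$
while $\operatorname{Var}\nu$ stays bounded.

Gaussian integration by parts gives $E[\zeta\tanh(x+\nu)]=\operatorname{Cov}(\zeta,\nu)\,E\operatorname{sech}^2(x+\nu)$. The corresponding expectations for $(\zeta_j,\nu_j)$ converge uniformly in $x$, by equicontinuity and uniform integrability. Since $\kappa_n\ge c$, Lemma 2.1 and Markov's inequality give $|b_j|\le K$ for at least half of the coordinates. On every sufficiently fine grid, therefore,
$$\mathcal R^+\le\operatorname{Var}\zeta-c\varepsilon+\varepsilon^2,$$
with $c$ independent of the grid. Take $\varepsilon=c/2$ and refine the grid. ∎

### A.5. Proofs for Section 5

*Corollary 5.1.* Parts (a) and (b) follow from Lemmas A.1, A.3 and A.4. For (c), apply (A.6) to the binary observations, with constant slopes $v$. Their information is $\{\lambda^2/(\Lambda S)\}(\alpha(t)+y)$. It is continuous in $y$ and equals $J_t$ at $y=0$. It is at most $I_\Lambda$, by the Cauchy–Schwarz bound in Section A.4 with $G\equiv1$. ∎

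*Theorem 5.1.* Assume without loss of generality that $t<s$.

(a) By Lemmas A.1 and A.3, it suffices to bound $E(\xi_s-\xi_t)^2$ below. Conditioning on $(T,X)$ shows that it is at least
$$E\operatorname{Var}\big(1\{T\le s\}/\gamma_s-1\{T\le t\}/\gamma_t\mid X\big)\ \ge\ c\,E\min\{P(t<T\le s\mid X),\,P(T>s\mid X)\}.$$
The variable $U(s)-U(t)$ is nonnegative, has mean $\alpha(s)-\alpha(t)>0$, and has bounded second moment. With probability at least $c$, it exceeds half its mean while $|U(s)|+|U(t)|\le K$. On that event, both conditional probabilities are bounded below.

(b) Use (A.3) with $b_2=0$ and $\tau=K\psi_n$. The sub-Gaussian tails of $z$ give
$$E\|z^>\|^2=O\{(k/n)\exp(-cK^2n\psi_n^2)\},$$
which is $O(n^{-1/2})$ for large $K$. Since $k\le n^{3/4}$, we also have $\rho_n^2=O(n^{-1/2})$. The squared error is thus $O_p(\psi_n)$.

(c) Take a smooth compactly supported $g$ with $g(\alpha(t))=0$ and $g(\alpha(s))=1$. If $\|v\|_1$ is below a small constant, the slopes $g(\alpha(\cdot))v$ define an exact model $P_v\in\mathcal P_n$ with $\Delta=v$. The conditional likelihood ratio of $T$ against $v=0$ is $1+O(|x'v|)$. The Kullback–Leibler divergence of the observed sample from its law at $v=0$ is therefore at most $Kn\|v\|^2$.

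Let $q=\lfloor1/(4\psi_n)\rfloor$. Then $q\to\infty$, $q\le k/4$ and $\log(k/q)\ge n\psi_n^2$. Multiply the vectors in (F4) by $\varepsilon\psi_n$. Their $\ell_1$ norms are at most $\varepsilon/4$, and their squared distances are at least $c\varepsilon^2\psi_n$. Each divergence is at most $K\varepsilon^2qn\psi_n^2$, which for small $\varepsilon$ is below a quarter of the logarithm of the number of vectors. By Fano's inequality, any rule then misidentifies $v$ with probability at least $1/2$ under some $P_v$. Applying this to the vector nearest to $\check\Delta$ proves (c). ∎
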